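# Limits of approximation for preference-constrained oriented matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the approximability of *preference-constrained oriented matching*. Fleischer and Svitkina introduced this problem, showed that it is APX-hard, and approximated it within $\frac13$ on arbitrary directed graphs and within $\frac23$ on complete ones. Assuming the Unique Games Conjecture, we show that it is NP-hard to achieve any constant ratio above $\frac{e}{e+1}\approx0.731$, or above $\frac{e+2}{e+3}\approx0.825$ on complete graphs. Both bounds hold even when some feasible matching covers every node. The first bound holds on bipartite acyclic graphs, and we give an $\frac{e}{e+1}$-approximation algorithm for all bipartite directed graphs. Under the conjecture, this is therefore the exact threshold for the bipartite case.

## 1 Introduction

Let $G=(V,E)$ be a loopless directed graph on $n$ nodes, in which every node $a$ ranks its out-neighbors by a strict order $\succ_a$. An *oriented matching* is a bijection $\mu:A\to B$ between disjoint sets of nodes such that every pair $(a,\mu(a))$ is an edge. It is *valid* if $\mu(a)\succ_a a'$ whenever $a,a'\in A$ and $(a,a')\in E$. The preference-constrained oriented matching problem asks for a valid matching of maximum size.

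Fleischer and Svitkina [6] proved that a complete directed graph always has a valid matching of size at least $\frac n3$, and that this is tight. Their algorithm is a $\frac23$-approximation on complete graphs and a $\frac13$-approximation in general. They also proved APX-hardness by a reduction from MAX 3SAT, which excludes only ratios close to 1. We ask how far the two approximation ratios can be improved.

Our main result, Theorem 3.1, assumes the Unique Games Conjecture (UGC). Suppose that a graph has a valid matching covering all of its nodes. We show that it is NP-hard to find one that covers a $\frac{e}{e+1}+\epsilon$ fraction of them, even if the graph is bipartite and acyclic. If the graph is complete, it is NP-hard to cover a $\frac{e+2}{e+3}+\epsilon$ fraction. A proof of the UGC was recently announced [13], and with it these statements become unconditional.

We also show that the first constant is exact for bipartite graphs. Here *bipartite* refers to the underlying undirected graph: edges may run in both directions, and $A$ may contain nodes from both sides. Theorem 2.1 gives an $\frac{e}{e+1}$-approximation for these graphs. It loses only a further factor of $1-\frac1g$ on graphs with no odd cycle shorter than $g$. We do not determine the exact thresholds for arbitrary graphs or for complete graphs.

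**1.1 Related work** The problem was introduced in order to prove a lower bound for coordination mechanisms in scheduling [6]; see also [1]. We know of no published hardness result for it beyond APX-hardness. A stronger bound is proved in [6] for a different problem, in which the input prescribes the nodes allowed in $A$ and in $B$.

Our algorithm sets priorities according to the solution of a linear program. This idea was used for stable matching with one-sided ties by Iwama, Miyazaki, and Yanagisawa [8], and by Lam and Plaxton [12], who obtained the ratio $1+\frac1e$. Lemma 2.2 is modeled on their approach. Our problem has the additional difficulty that the two sides of the matching must be chosen. We choose them by a fixed-point argument in the style of Fleiner [5], which leaves a set of odd cycles analogous to Tan's stable partitions for the roommates problem [16].

Our reduction starts from unique games [10]. It decodes monotone set families as Dinur and Safra [3] and Khot and Regev [11] do, and it tests many long codes at once, as in [2, 15]. Dudycz, Lewandowski, and Marcinkowski [4] built matchings inside long codes to prove hardness of minimum maximal matching. The constant $\frac1e$ comes from a triangular pattern like the one of Karp, Vazirani, and Vazirani [9]. The particular obstacle in our setting is that every edge added to impose a constraint can also be used by the matching. We handle it by arranging each preference list along a random walk.

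## 2 A structural result and the approximation algorithm

This section proves the following theorem. Cycles in its statement are those of the underlying undirected graph.

THEOREM 2.1. *There is a polynomial-time algorithm for maximum-size preference-constrained oriented matching with approximation ratio $\frac{e}{e+1}$ on bipartite directed graphs. On graphs with no odd cycle shorter than $g$, its ratio is at least $(1-\frac1g)\frac{e}{e+1}$.*

We use a linear program with a variable $x_{ab}\ge0$ for each edge. Let $f_a=\sum_b x_{ab}$ and $f(S)=\sum_{a\in S}f_a$. Let $t_{ab}=\sum_{c:\,b\succeq_a c}x_{ac}$ be the weight that $a$ places on $b$ and on worse choices. The program maximizes $f(V)$ subject to

$$\sum_a x_{ab}\le 1-f_b\quad(b\in V),\qquad\qquad t_{ab}\le 1-f_b\quad((a,b)\in E).$$

A valid matching satisfies the second constraint because, when $b\in A$, no node is matched to $b$ or to a node that it ranks below $b$. Fix an optimal solution $x$. Then $f(V)$ is an upper bound on the size of every valid matching.

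Next we form an auxiliary bipartite graph. Its *agents* are a copy of $V$. Its *items* are a second copy of $V$, together with a dummy item $\bot_a$ for each agent $a$. Its edges are those of $E$ and the pairs $(a,\bot_a)$. The dummy comes last in the list of $a$, and $t_{a\bot_a}=0$.

Number these edges in order of non-increasing $t$, so that the edges of each agent appear in its order of preference. This is possible because $t$ is non-increasing along every list. The $i$th edge gets cost $2^i$, so different sets of edges have different costs.

For $S\subseteq V$, let $M_S$ be the cheapest matching that covers exactly the agents in $S$. It can be computed in polynomial time. Let $F(S)$ be the set of items that it covers, so that $|F(S)|=|S|$, and let $B(S)=F(S)\cap V$.

LEMMA 2.1. *If $S\subseteq S'$, then $F(S)\subseteq F(S')$. If $S\cap B(S)=\emptyset$, then the non-dummy edges of $M_S$ form a valid matching of size $|B(S)|$.*

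*Proof.* An item in $F(S)\setminus F(S')$ is an end of a path component of $M_S\triangle M_{S'}$. Starting from that end, we enter every agent by an edge of $M_S$, so both matchings cover every agent of the path. Exchanging their edges along the path gives new matchings for $S$ and for $S'$. One of these is cheaper than before, a contradiction.

For the second statement, an item that $a\in S$ prefers to $M_S(a)$ must be covered, or else $M_S$ could be made cheaper. So it lies in $B(S)$, and hence not in $S$. $\square$

The task is thus to find a large set $S$ that is disjoint from $B(S)$. Define $c(S)=V\setminus B(S)$, a map that reverses inclusion. Call a set $A$ *stable* if $c(c(A))=A$ and $A\subseteq c(A)$. For a stable set $A$, let $X=c(A)\setminus A$, and for $Y\subseteq X$ define

$$\Gamma(Y)=F(A\cup Y)\setminus F(A),\qquad h(Y)=X\setminus\Gamma(X\setminus\Gamma(Y)).$$

The proof of Lemma 2.3 shows that both maps take one-element subsets of $X$ to one-element subsets of $X$. In particular, $h$ induces a function from $X$ to itself, whose cycles we call *$h$-cycles*.

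**Algorithm 1**

```
1: Solve the linear program and assign the edge costs
2: Set A = ∅; replace A by c(c(A)) until it no longer changes
3: while some h-cycle C satisfies C ∩ Γ(C) = ∅ do
4:     replace A by A ∪ C; recompute X, Γ and h
5: end while
6: Define the permutation π of X by {π(v)} = Γ({v})
7: Choose Y ⊆ X with Y ∩ π(Y) = ∅, taking ⌊r/2⌋ nodes
   from each cycle of π of length r
8: return the non-dummy edges of the cheapest matching for A ∪ Y
```

We first compare the matchings $M_S$ with the linear program.

LEMMA 2.2. *For every $S\subseteq V$, we have $f(S)+f(B(S))\le(1+\frac1e)|B(S)|$.*

*Proof.* Write $M=M_S$ and $t_a=t_{a,M(a)}$. A *chain* to $a$ is a sequence $a_0,\dots,a_r=a$ of distinct agents of $S$, with $r\ge0$, such that each $(a_{i-1},M(a_i))$ is an edge whose $t$-value exceeds $t_{a_0}$. Let $s_a$ be the minimum of $t_{a_0}$ over all chains to $a$. The trivial chain shows that $s_a\le t_a$. We claim that

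$$t_{ab}>s_a\quad\Longrightarrow\quad b=M(a')\text{ for some }a'\in S\text{ with }s_{a'}\le s_a.\tag{1}$$

Take a chain that attains $s_a$. If $b$ were uncovered, we could move each $a_{i-1}$ to $M(a_i)$ and move $a$ to $b$. All the new edges precede $(a_0,M(a_0))$ in the numbering, so together they cost less than that one discarded edge. Hence $b=M(a')$ for some $a'$. Either $a'$ is on the chain or it can be appended to it, and (1) follows.

For $b=M(a)\in B(S)$, define the price $\phi_b=1-s_a/(1-f_b)$, with $\phi_b=1$ if $s_a=0$. It lies in $[0,1]$ because $s_a\le t_a\le1-f_b$. All other nodes have price 0. The first constraint of the program gives

$$f_b+\phi_b\sum_{a'}x_{a'b}\le 1-s_a\qquad\text{for }b=M(a)\in B(S).\tag{2}$$

Now let $a\in S$ and $x_{ab}>0$. If $t_{ab}>s_a$, then (1) and the second constraint give $1-\phi_b\le s_a/t_{ab}$. So in all cases $1-\phi_b\le\min(1,s_a/t_{ab})$. For fixed $a$, the intervals $(t_{ab}-x_{ab},\,t_{ab}]$ are disjoint subsets of $(0,1]$. Therefore

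$$\sum_b(1-\phi_b)x_{ab}\le\int_0^1\min\Big(1,\frac{s_a}{u}\Big)du=s_a+s_a\ln\frac1{s_a},\tag{3}$$

where the right side is 0 if $s_a=0$.

Add (2) over $b\in B(S)$ and (3) over $a\in S$. The left sides total at least $f(S)+f(B(S))$. On the right, an agent matched to its dummy has $s_a=0$ and contributes nothing. Each of the other $|B(S)|$ matched pairs contributes $1+s_a\ln(1/s_a)\le1+\frac1e$. $\square$

The next lemma is the structural result behind the algorithm.

LEMMA 2.3. *Algorithm 1 is well defined and runs in polynomial time. At line 6, the sets $A$, $B(A)$ and $X$ partition $V$, the map $\pi$ is a permutation of $X$, and $F(A\cup Y)=F(A)\cup\pi(Y)$ for every $Y\subseteq X$.*

*Proof.* The map $c\circ c$ is monotone, so line 2 reaches its least fixed point $A$ after at most $n$ changes. Since $c(A)$ is also a fixed point, it contains $A$. Thus $A$ is stable.

Consider any stable set $A$. By definition, $A$, $B(A)$ and $X$ partition $V$, and $B(A\cup X)=V\setminus A=B(A)\cup X$. Lemma 2.1 and a comparison of sizes give $F(A\cup X)=F(A)\cup X$. It follows that $\Gamma$ and $h$ are monotone, size-preserving maps on the subsets of $X$, and that

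$$c(A\cup Y)=A\cup(X\setminus\Gamma(Y)),\qquad c(c(A\cup Y))=A\cup h(Y).\tag{4}$$

Call $Y$ *fixed* if $h(Y)=Y$. As $h$ preserves size, either inclusion between $Y$ and $h(Y)$ implies equality. By monotonicity, every $h$-cycle is then fixed, and so are unions and intersections of fixed sets. By (4), if $Y$ is fixed, then so is $X\setminus\Gamma(Y)$. Finally, a non-empty fixed set is closed under the function induced by $h$, so it contains an $h$-cycle.

For an $h$-cycle $C$, these facts show that $C\setminus\Gamma(C)$ is fixed, and so equals $C$ or $\emptyset$. In the first case, (4) shows that $A\cup C$ is stable. Thus line 4 keeps $A$ stable while enlarging it, and the loop ends within $n$ iterations.

When it ends, every $h$-cycle satisfies $\Gamma(C)=C$. Their union $X'$ is fixed and satisfies $\Gamma(X')=X'$. Then $X\setminus X'$ is fixed and contains no $h$-cycle, so it is empty. Hence $h$ permutes the elements of $X$. Since $h(\{v\})$ is determined by $\Gamma(\{v\})$, the map $\pi$ is a permutation too. The set $\Gamma(Y)$ contains $\pi(Y)$ and has the same size, so the two are equal. $\square$

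LEMMA 2.4. *Suppose that $\pi$ has $d$ cycles of odd length, counting fixed points. Then the underlying graph of $G$ has $d$ node-disjoint odd cycles of total length at most $2|B(A)|+|X|$.*

*Proof.* For $v\in X$, the difference $M_A\triangle M_{A\cup\{v\}}$ contains an alternating path $P_v$ from the agent $v$ to the item $\pi(v)$. It has no other component, by the exchange argument of Lemma 2.1. We show that these paths are disjoint in the auxiliary graph.

Direct the edges of $M_A$ from items to agents, with lengths equal to minus their costs. Direct the other edges from agents to items, with lengths equal to their costs. Since $M_A$ is cheapest, there is no negative cycle. Since $M_{A\cup\{v\}}$ is cheapest, $P_v$ is a shortest path from $v$ to the set of items outside $F(A)$. Each suffix of $P_v$ is then a shortest path to that set as well. Different paths from a given vertex have different lengths, because the costs are distinct powers of two. So if $P_v$ and $P_{v'}$ meet, they end at the same item, and $v=v'$.

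The interior of $P_v$ consists of pairs matched by $M_A$. It contains no dummy, as a dummy has only one edge. In $G$, therefore, $P_v$ joins $v$ to $\pi(v)$ by an odd number of edges. The interiors of these paths are disjoint from each other and from $X$, and they contain at most $2|B(A)|$ nodes in total. Concatenating the paths along each odd cycle of $\pi$ gives the required cycles. $\square$

*Proof of Theorem 2.1.* By Lemma 2.3, the set $B(A\cup Y)=B(A)\cup\pi(Y)$ is disjoint from $A\cup Y$. So the output is valid by Lemma 2.1. Its size is $(L-d)/2$, where $L=2|B(A)|+|X|$.

Apply Lemma 2.2 to $A$ and to $A\cup X$, and add the two inequalities. Every node is counted twice on the left, so

$$2f(V)\le\Big(1+\frac1e\Big)L.$$

Thus $L/2$ is at least $\frac e{e+1}$ times the optimum. By Lemma 2.4, we have $d=0$ if $G$ is bipartite, and $d\le L/g$ if $G$ has no odd cycle shorter than $g$. $\square$

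Some loss on short odd cycles is unavoidable in an analysis that compares only with this linear program.

EXAMPLE 2.1. Let $G$ be a directed triangle. Setting all three variables to $\frac12$ gives a feasible solution of value $\frac32$, while a matching has at most one edge. The ratio between the two is $\frac23<\frac e{e+1}$.

## 3 Hardness results

We reduce from unique games. An instance is a bipartite graph with sides $U$ and $\Lambda$, regular on each side, with a permutation $\pi_{uv}$ of $[R]=\{1,\dots,R\}$ on each edge $(u,v)\in U\times\Lambda$. A labeling $\sigma:U\cup\Lambda\to[R]$ satisfies this edge if $\sigma(v)=\pi_{uv}(\sigma(u))$. The *value* of the instance is the largest fraction of edges that a labeling satisfies. We use the UGC [10] in its standard regular form (see, e.g., [15]): for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$.

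The idea of the reduction is to build two sets $Q$ and $W$ of $N$ nodes each. A node of $W$ can either be in $A$ or serve as the match of a node of $Q$, and either way it accounts for one edge. A matching gains substantially over $N$ only if many nodes of $Q$ pass over all of their neighbors in $W$, which requires that none of those neighbors be in $A$. A good labeling lets about $N/e$ nodes do this without wasting any node of $W$.

The construction has integer parameters $k\ge3$ and $T$, which are chosen later. It uses a set of walks and an alphabet.

A *step* from $v\in\Lambda$ follows a uniformly random edge $(u,v)$ and then a uniformly random edge $(u,v')$. It carries the label $\ell$ to $\pi_{uv'}(\pi_{uv}^{-1}(\ell))$. Let $\Omega$ be the set of all walks of $T$ steps, regarded as sequences of edges. For $\omega\in\Omega$, write $v_0,\dots,v_T$ for its vertices in $\Lambda$. Write $\rho_j$ for the permutation that carries labels from $v_0$ to $v_j$, with $\rho_0$ the identity. By regularity, a uniform element of $\Omega$ is a stationary random walk, and each of its $2T$ edges is uniformly distributed.

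The alphabet is $\Sigma=[k]^k$. The *type* of a symbol is the position of its first 1, or $k+1$ if it has none. For each $r\le k$,

$$k\cdot|\{\text{symbols of type }r\}|=|\{\text{symbols of type at least }r\}|.\tag{5}$$

The fraction of symbols of type $k+1$ is $\beta=(1-\frac1k)^k$. Fix one such symbol $\star$, and let $\kappa=1/|\Sigma|=k^{-k}$. For $x\in\Sigma^R$, let

$$\mathrm{low}(x)=\{\ell:\mathrm{type}(x_\ell)\le k\},\qquad \mathrm{low}^+(x)=\mathrm{low}(x)\cup\{\ell:x_\ell=\star\}.$$

For each triple $(\omega,x,r)\in\Omega\times\Sigma^R\times[k]$, the graph $G$ has a node $q(\omega,x,r)\in Q$ and a node $w(\omega,x,r)\in W$. Let $N=|Q|=|W|$. The *blocks* $Q_v$ and $W_v$ consist of the nodes whose walk starts at $v$. There are also three sets of nodes without outgoing edges, of sizes

$$|H|=2\kappa N,\qquad |Z_Q|=(\beta-2\kappa)N,\qquad |Z_W|=\beta N.$$

These are positive integers, and the total number of nodes is $n=2(1+\beta)N$.

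Each node of $W$ lists the nodes of $Z_W$. The list of $q(\omega,x,s)$ has the following four parts, from best to worst.

1. The nodes of $H$.
2. For $r=1,\dots,k$ in turn, the nodes $w(\omega,y,r)$ such that $\mathrm{type}(y_\ell)\ge\mathrm{type}(x_\ell)$ for all $\ell$.
3. For $j=0,\dots,T$ in turn, the nodes $w(\omega',y,r)\in W_{v_j}$ such that $\mathrm{low}(y)\subseteq\rho_j(\mathrm{low}^+(x))$. Here $v_j$ and $\rho_j$ refer to $\omega$.
4. The nodes of $Z_Q$.

Orders that are not specified are arbitrary, and a node that qualifies more than once keeps its first position. The graph is acyclic, and it is bipartite with sides $Q\cup Z_W$ and $W\cup H\cup Z_Q$. Its size is polynomial when $k$, $T$ and $R$ are constants.

LEMMA 3.1. *If the game has value at least $1-\eta$, where $\eta\le\kappa/(2T)$, then $G$ has a valid matching of size $n/2$.*

*Proof.* Let $\sigma$ be an optimal labeling. Let $Y$ contain, for each $v$, the nodes $w(\omega,y,r)\in W_v$ with $\mathrm{type}(y_{\sigma(v)})<r$. We construct a matching with $A=Q\cup Y$.

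Fix a walk $\omega$ and let $\ell=\sigma(v_0)$. Fix also $r\le k$ and the symbols in all coordinates other than $\ell$. Among the nodes with this walk and these symbols, consider the nodes $q(\omega,x,s)$ with $\mathrm{type}(x_\ell)=r$ and $s\in[k]$, and the nodes $w(\omega,y,r)$ with $\mathrm{type}(y_\ell)\ge r$. By (5) the two groups have the same size, and we match them arbitrarily.

Each of these edges comes from part 2 of a list. A node listed earlier is either in $H$, or is some $w(\omega,y',r')$ with $r'\le r\le\mathrm{type}(y'_\ell)$. In neither case is it in $A$, so the preference constraint holds. Altogether these edges match $(1-\beta)N$ nodes of $Q$ onto $W\setminus Y$. Hence $|Y|=\beta N$, and we match $Y$ onto $Z_W$.

The remaining $\beta N$ nodes of $Q$ have $\mathrm{type}(x_\ell)=k+1$. Call such a node *clean* if $x_\ell\ne\star$ and $\sigma$ satisfies every edge of $\omega$. At most $(\kappa+2T\eta)N\le2\kappa N$ of them are not clean.

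A clean node lists no node of $Y$. Indeed, the nodes in part 2 of its list have $\mathrm{type}(y_\ell)=k+1$. In part 3, we have $\sigma(v_j)=\rho_j(\ell)\notin\rho_j(\mathrm{low}^+(x))$, so the nodes listed for step $j$ have $\mathrm{type}(y_{\sigma(v_j)})=k+1$. We may therefore match $(\beta-2\kappa)N$ clean nodes onto $Z_Q$. The last $2\kappa N$ nodes of $Q$ are matched onto $H$, which heads their lists. $\square$

The converse needs three tools. The first is known. It combines Russo's formula [14] with Friedgut's junta theorem [7], as in [3, 11]. Let $\nu_p$ be the distribution on subsets of $[R]$ that includes each element independently with probability $p$.

LEMMA 3.2. ([7, 14]) *For all $0<p<p'<1$ and $\delta>0$ there is an integer $J$, independent of $R$, with the following property. For every upward-closed family $\mathcal F$ of subsets of $[R]$, there are $\bar p\in[p,p']$ and a family $\mathcal F'$ such that $\nu_{\bar p}(\mathcal F\triangle\mathcal F')\le\delta$, and membership in $\mathcal F'$ depends on at most $J$ coordinates.*

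The second says that, in a game of small value, short lists of labels rarely agree along a walk.

LEMMA 3.3. *Suppose that the game has value at most $\eta$, and that each $v\in\Lambda$ is given a set $I_v$ of at most $J$ labels. For $0\le i<j\le T$ and a uniform $\omega\in\Omega$, the sets $\rho_i^{-1}(I_{v_i})$ and $\rho_j^{-1}(I_{v_j})$ intersect with probability at most $J^2\eta$.*

*Proof.* Let $P$ be the transition matrix of one step on the pairs $(v,\ell)\in\Lambda\times[R]$. For functions on these pairs, put $\langle\phi,\psi\rangle=\mathbb E_v\sum_\ell\phi(v,\ell)\psi(v,\ell)$. Let $\phi_u(\ell)$ be the average of $\phi(v,\pi_{uv}(\ell))$ over the edges at $u$. Then

$$\langle\phi,P\psi\rangle=\mathbb E_u\sum_\ell\phi_u(\ell)\psi_u(\ell).$$

So the stochastic matrix $P$ is symmetric and positive semidefinite, and its eigenvalues lie in $[0,1]$.

Let $\phi$ be the indicator of $\ell\in I_v$, so that $\sum_\ell\phi_u(\ell)\le J$. The expected size of the intersection is

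$$\langle\phi,P^{j-i}\phi\rangle\le\langle\phi,P\phi\rangle\le J\,\mathbb E_u\max_\ell\phi_u(\ell).$$

Give each $u$ a label that maximizes $\phi_u$, and give each $v$ a random label from $I_v$, or any label if $I_v$ is empty. In expectation this satisfies at least a $\frac1J\mathbb E_u\max_\ell\phi_u(\ell)$ fraction of the edges. That fraction is at most $\eta$, which proves the bound. $\square$

The third tool finds a set of blocks that most lists do not leave until they have been tested many times. It lets us count matched edges without assuming that the game is an expander.

LEMMA 3.4. *For every integer $m\ge1$ and $\epsilon\in(0,1)$ there is an integer $T$ with the following property. Let $v_0,v_1,\dots$ be a finite stationary Markov chain, let $S$ be a set of states, and let $\tau$ be the $m$th index $j\ge0$ with $v_j\in S$ (or $\infty$ if there is none). Then there is a set of states $D\supseteq S$ such that, with probability at least $1-4\epsilon$, either $v_0\notin D$, or else $\tau\le T$ and $v_0,\dots,v_\tau\in D$.*

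*Proof.* For an integer $t\ge0$, let $\theta_t=\epsilon/(t+1)$. Let $D_t$ be the set of states from which the chain visits $S$ at one of the times $0,\dots,t$ with probability at least $\theta_t$. Then $S\subseteq D_t$. The Markov property and a union bound over $i\le t$ give

$$\Pr[\tau\le t,\text{ and }v_i\notin D_t\text{ for some }i\le\tau]\le(t+1)\theta_t=\epsilon.\tag{6}$$

We next find $t'>t$, depending only on $t$, $m$ and $\epsilon$, such that

$$\Pr[v_0\in D_t\text{ and }\tau>t']\le2\epsilon.\tag{7}$$

Choose $r$ so that $r$ independent trials with success probability $\theta_t$ give fewer than $m$ successes with probability at most $\epsilon$. Let $K=\lceil r/\epsilon\rceil$ and $t'=K(t+1)$. Divide time into consecutive windows of $t+1$ indices, and call a window *active* if its first state is in $D_t$.

Let $E_i$ be the event that window $i$ is active, but fewer than $r$ of the windows $i,\dots,i+K-1$ are. Fewer than $r$ of the events $E_0,\dots,E_{K-1}$ can occur together, as is seen by considering the first one that occurs. By stationarity, $\Pr[E_0]\le r/K\le\epsilon$.

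Given the history up to its first state, an active window contains a visit to $S$ with probability at least $\theta_t$. So the probability that there are $r$ active windows, and that the first $r$ of them contain fewer than $m$ visits, is at most $\epsilon$. If $v_0\in D_t$ and neither this event nor $E_0$ occurs, then $\tau\le t'$. This proves (7).

Finally, set $t_0=0$, $t_{i+1}=(t_i)'$, and $T=t_{\lceil1/\epsilon\rceil}$. The events $t_i<\tau\le t_{i+1}$ are disjoint, so one with $i<\lceil1/\epsilon\rceil$ has probability at most $\epsilon$. For that $i$, take $D=D_{t_i}$ and add the bounds (6) and (7). $\square$

We state the converse of Lemma 3.1 in a form that also covers extensions of $G$.

LEMMA 3.5. *For every $k\ge3$ and $\epsilon\in(0,1)$ there are $T$ and $\eta_0>0$, independent of $R$, such that the following holds if the game has value at most $\eta_0$. Let $G'$ be obtained from $G$ by adding any nodes and edges, with the new edges of each node ranked below its old ones. Then every valid matching $\mu:A\to B$ of $G'$ satisfies*

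$$|A\cap(Q\cup W\cup H)|\le(1+2\kappa+8\epsilon)N.$$

*Proof.* Choose $m$ with $(1-\epsilon/2)^m\le\epsilon$. Take $J$ from Lemma 3.2 with $p=1-\beta$, $p'=p+\kappa$ and $\delta=\epsilon/(2m)$. Take $T$ from Lemma 3.4, and let $\eta_0=\epsilon/((T+1)^2J^2)$. For uniform $x\in\Sigma^R$, the sets $\mathrm{low}(x)$ and $\mathrm{low}^+(x)$ have distributions $\nu_p$ and $\nu_{p'}$.

Let $S$ be the set of $v\in\Lambda$ with $|A\cap W_v|\ge\epsilon|W_v|$. For $v\in S$, let $\mathcal F_v$ consist of all sets that contain $\mathrm{low}(y)$ for some $w(\omega,y,r)\in A\cap W_v$. This family is upward closed, and $\nu_p(\mathcal F_v)\ge\epsilon$.

Lemma 3.2 gives a bias $p_v\in[p,p']$ and a family $\mathcal F'_v$ that depends on a set $I_v$ of at most $J$ coordinates. The measure of an upward-closed family is non-decreasing in the bias, so $\nu_{p_v}(\mathcal F'_v)\ge\epsilon-\delta\ge\epsilon/2$. For $v\notin S$, put $I_v=\emptyset$.

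Let $D\supseteq S$ be given by Lemma 3.4, and let $Q_D$ and $W_D$ be the unions of the corresponding blocks. Call a walk that starts in $D$ *good* if it has the following two properties.

- There are indices $j_1<\dots<j_m\le T$ with every $v_{j_i}\in S$, and with $v_0,\dots,v_{j_m}\in D$.
- The sets $\rho_j^{-1}(I_{v_j})$, for $0\le j\le T$, are pairwise disjoint.

By Lemmas 3.3 and 3.4, at most a $5\epsilon$ fraction of all walks start in $D$ and are not good.

Fix a good walk $\omega$. We claim that, for all but a $2\epsilon$ fraction of $x\in\Sigma^R$,

$$\rho_{j_i}(\mathrm{low}^+(x))\in\mathcal F_{v_{j_i}}\quad\text{for some }i\le m.\tag{8}$$

Generate $\mathrm{low}^+(x)$ as $\{\ell:\xi_\ell\le p'\}$, where the $\xi_\ell$ are independent and uniform in $[0,1]$. Let

$$X_i=\rho_{j_i}\big(\{\ell:\xi_\ell\le p_{v_{j_i}}\}\big)\subseteq\rho_{j_i}(\mathrm{low}^+(x)).$$

The events $X_i\in\mathcal F'_{v_{j_i}}$ depend on disjoint sets of the variables $\xi_\ell$, so they are independent. Each has probability at least $\epsilon/2$. Hence the probability that $X_i\notin\mathcal F_{v_{j_i}}$ for all $i$ is at most $(1-\epsilon/2)^m+m\delta\le2\epsilon$. The claim follows because the families $\mathcal F_v$ are upward closed.

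Call a node $q(\omega,x,s)\in Q_D$ *confined* if $\omega$ is good and (8) holds. At most $7\epsilon N$ nodes of $Q_D$ are not confined. By (8), a confined node lists a node of $A$ no later than step $j_m$ of part 3. Everything listed up to that point lies in $H\cup W_D$. So if a confined node is in $A$, the preference constraint forces its match to lie in $H\cup W_D$.

We now count the edges of $\mu$ that start in $Q\cup W\cup H$. At most $|H|+|W_D|$ of them have an endpoint in $H\cup W_D$. Each of the others starts at one of the following:

- a node of $Q\setminus Q_D$, of which there are $N-|W_D|$;
- a node of $Q_D$ that is not confined, of which there are at most $7\epsilon N$;
- a node of $A\cap(W\setminus W_D)$, of which there are at most $\epsilon N$, because $S\subseteq D$.

The total is at most $(1+2\kappa+8\epsilon)N$. $\square$

Combining Lemmas 3.1 and 3.5 gives the main result.

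THEOREM 3.1. *Assume the UGC, and let $\zeta>0$. Given an instance on $n$ nodes, it is NP-hard to distinguish the case that it has a valid matching of size $\frac n2$ from the case that all of its valid matchings have size at most*

*(a) $\left(\frac{e}{e+1}+\zeta\right)\frac n2$, even if the graph is bipartite and acyclic;*

*(b) $\left(\frac{e+2}{e+3}+\zeta\right)\frac n2$, even if the graph is complete.*

*Proof.* Choose $k$ large and $\epsilon$ small in terms of $\zeta$. Take $T$ and $\eta_0$ from Lemma 3.5, let $\eta=\min(\eta_0,\kappa/(2T))$, and take $R$ from the UGC.

For (a) we use $G$, in which only nodes of $Q\cup W$ have outgoing edges. If the game has value at least $1-\eta$, there is a valid matching of size $n/2=(1+\beta)N$. If it has value at most $\eta$, every valid matching has size at most $(1+2\kappa+8\epsilon)N$. As $k\to\infty$, we have $\beta\to1/e$ and $\kappa\to0$. So the ratio of the two sizes can be brought within $\zeta$ of $\frac{e}{e+1}$.

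For (b) we use 3-cycles of first choices, as in [6, Example 2.1]. For each $z\in Z_Q\cup Z_W$, add two nodes $z'$ and $z''$. Let the first choices of $z,z',z''$ be $z',z'',z$, respectively. Then append all missing edges to the ends of the lists in any order. This gives a complete graph $G'$ with $(2\beta-2\kappa)N$ such triples.

If the game has value at least $1-\eta$, add the edges $(z',z'')$ to the matching of Lemma 3.1. The result is valid, because each $z'$ gets its first choice, and every other node of $A$ ranks its new edges below its match. It covers all nodes of $G'$ and has size $(1+3\beta-2\kappa)N$.

Now suppose that the game has value at most $\eta$. Of any two nodes in a triple, one is the first choice of the other, so $A$ contains at most one node of each triple. By Lemma 3.5, every valid matching of $G'$ has size at most

$$(1+2\kappa+8\epsilon)N+(2\beta-2\kappa)N=(1+2\beta+8\epsilon)N.$$

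The ratio of the two sizes can therefore be brought within $\zeta$ of $\frac{1+2/e}{1+3/e}=\frac{e+2}{e+3}$. $\square$

Theorems 2.1 and 3.1(a) together settle the bipartite case.

COROLLARY 3.1. *Assume the UGC and $\mathrm P\ne\mathrm{NP}$. The best constant approximation ratio achievable in polynomial time for preference-constrained oriented matching on bipartite directed graphs is exactly $\frac e{e+1}$.*
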